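# Stable Matching Polytopes in Odd-minor-closed Classes: Duality and Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Ding, Hu and Zang proved that the Rothblum system of a preference system is integral, and totally dual integral, exactly when Phase 1 of Irving's algorithm leaves a bipartite graph. We determine how far beyond bipartite graphs a compact description can reach. Let $\mathcal G$ be a class of graphs closed under odd minors. We prove, with no complexity assumption, that the stable matching polytopes on $\mathcal G$ have polynomial-size semidefinite extended formulations if and only if they have polynomial-size totally dual integral ones, if and only if the Rothblum system has bounded Sherali–Adams rank, if and only if $\mathcal G$ has bounded bipartite treewidth. In that case a maximum-weight stable matching can be found in polynomial time. For every other such class, even with preference lists of length three, linear formulations need size $n^{\Omega(\log n)}$ in the worst case, and the problem with binary weights has no polynomial-time algorithm unless FPT = W[1]. These lower bounds apply to graphs with no two disjoint odd cycles and to plane graphs with two odd faces, on which the stable set problem is easy.

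**MSC 2020 subject classification.** Primary: 90C27, 90C57, 05C83.

**Key words.** Stable matching, total dual integrality, extended formulation, odd minor, bipartite treewidth.

## 1 Introduction

All graphs in this paper are finite and simple. A *preference system* $(G,\prec)$ consists of a graph $G=(V,E)$ and, for each vertex $v$, a strict linear order $\prec_v$ on the set $\delta(v)$ of edges at $v$, with earlier edges preferred. An edge $f$ *dominates* an edge $e$ if $f\preceq_v e$ at a common end $v$. We write $\varphi(e)$ for the set of edges dominating $e$. A matching is *stable* if it meets every set $\varphi(e)$. Irving [13] showed how to find a stable matching, when one exists, in polynomial time. The *maximum-weight stable matching problem* (MWSMP) asks for one of largest weight under a given $w\in\mathbb Z^E$, and is NP-hard by a theorem of Feder [10]. Our aim is to identify the graphs on which this problem has a polynomial-time algorithm and a compact min-max theory for all preferences.

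Let $SM(G,\prec)$ be the convex hull of the incidence vectors of the stable matchings. The *Rothblum system* $\pi(G,\prec)$ is
$$x(\delta(v))\le 1\ \ (v\in V),\qquad x(\varphi(e))\ge 1\ \ (e\in E),\qquad x\ge 0,$$
and $FSM(G,\prec)$ is its solution set. A linear system is *totally dual integral* (TDI) if, for every integral objective with a finite optimum, the dual program has an integral optimal solution. A TDI system with integral right-hand side defines an integral polyhedron [8].

**Theorem 1.1 (Rothblum [22], Király–Pap [18])** *If $G$ is bipartite, then $SM(G,\prec)=FSM(G,\prec)$ and $\pi(G,\prec)$ is TDI.*

Phase 1 of Irving's algorithm deletes some edges of $G$ and leaves a spanning subgraph $H$. Following [4], we call $(H,\prec)$ the *representation* of $(G,\prec)$.

**Theorem 1.2 (Chen–Ding–Hu–Zang [4])** *$SM(G,\prec)=FSM(G,\prec)$ if and only if $\pi(G,\prec)$ is TDI, if and only if $H$ is bipartite.*

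This settles the question for one linear system, and leaves open what any other system could achieve. Odd minors give a natural setting for the wider question. A graph $F$ is an *odd minor* of $G$ if $G$ contains disjoint trees $T_v$, $v\in V(F)$, whose vertices can be 2-colored so that each tree is properly colored and, for each $uv\in E(F)$, some monochromatic edge joins $T_u$ to $T_v$. The bipartite graphs are those without $K_3$ as an odd minor.

A *bipartite tree decomposition* [16] of $G$ is a tree decomposition in which each bag is partitioned as $B_t=\alpha(t)\cup\beta(t)$, so that $G[\beta(t)]$ is bipartite and $|B_{t'}\cap\beta(t)|\le1$ whenever $t$ and $t'$ are adjacent. Its width is $\max_t|\alpha(t)|$. The least possible width is the *bipartite treewidth* $\operatorname{btw}(G)$. It is zero exactly for bipartite graphs.

Three classes will serve as obstructions. Draw a bipartite graph in a closed disc, with distinct vertices $p_1,q_1,\dots,p_d,q_d$ of one color on the boundary, and add the edges $p_iq_i$, called *ears*. The resulting graphs form the class

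- $\mathcal N$ (*nested*), if the boundary order is $p_1,\dots,p_d,q_d,\dots,q_1$;
- $\mathcal X$ (*crossing*), if it is $p_1,\dots,p_d,q_1,\dots,q_d$;
- $\mathcal S$ (*serial*), if it is $p_1,q_1,\dots,p_d,q_d$.

A *linear* (resp. *semidefinite*) *extended formulation* of size $r$ expresses a polytope as an affine image of a polyhedron with $r$ inequalities (resp. of an affine slice of the cone of positive semidefinite $r\times r$ matrices). By a *TDI extended formulation* we mean a linear one given by a TDI system with all entries in $\{0,\pm1\}$ and a linear map with integral coefficients.

We also use the Sherali–Adams hierarchy [23]. Consider polynomials in variables $X_e$, $e\in E$, subject to $X_e^2=X_e$. A vector $x$ belongs to $SA^k(G,\prec)$ if there is a linear functional $L$ on the polynomials of degree at most $k+1$ with $L(1)=1$, $L(X_e)=x(e)$, and
$$L\Big(g\prod_{e\in I}X_e\prod_{e\in J}(1-X_e)\Big)\ge0$$
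for every inequality $g\ge0$ of $\pi(G,\prec)$ and all disjoint $I,J\subseteq E$ with $|I|+|J|\le k$. Thus $SM\subseteq SA^k\subseteq SA^0=FSM$.

Our main result is the following. Throughout, $n=|V|$.

**Theorem 1.3** *Let $\mathcal G$ be a class of graphs closed under odd minors, and let $\mathfrak P$ consist of the preference systems whose representation $(H,\prec)$ has $H\in\mathcal G$. Then the following statements are equivalent:*

*(i) $\mathcal G$ has bounded bipartite treewidth;*

*(ii) none of $\mathcal N,\mathcal X,\mathcal S$ is a subclass of $\mathcal G$;*

*(iii) there is a $k$ such that $SA^k(G,\prec)=SM(G,\prec)$ throughout $\mathfrak P$;*

*(iv) the stable matching polytopes of $\mathfrak P$ have TDI extended formulations of polynomial size;*

*(v) they have linear extended formulations of polynomial size; and*

*(vi) they have semidefinite extended formulations of polynomial size.*

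*Moreover, the MWSMP on $\mathfrak P$ is solvable in polynomial time if these statements hold. If they fail, it is not, unless FPT = W[1].*

The negative half holds for very short preference lists. Below, ETH is the Exponential Time Hypothesis.

**Theorem 1.4** *Let $\mathcal O$ be one of $\mathcal N,\mathcal X,\mathcal S$, and consider the preference systems on graphs in $\mathcal O$ of maximum degree at most three.*

*(i) For infinitely many $n$, the stable matching polytope of some such system requires linear extended formulations of size $n^{\Omega(\log n)}$. No polynomial bounds the size required of semidefinite ones.*

*(ii) With weights encoded in binary, the MWSMP on these systems has no polynomial-time algorithm unless FPT = W[1]. It has no $N^{o(\log N)}$-time algorithm, where $N$ is the input length, unless ETH fails.*

*(iii) If $\mathcal O=\mathcal S$, the MWSMP on these systems is strongly NP-hard, and the bound $n^{\Omega(\log n)}$ in (i) improves to $2^{\Omega(n^{1/3})}$.*

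Degree three is best possible, because graphs of maximum degree two have bounded treewidth. Call a face of a plane graph *odd* if its boundary has odd length.

**Corollary 1.5** *Statements (i) and (ii) of Theorem 1.4 hold for graphs with no two disjoint odd cycles, for plane graphs with at most two odd faces, and for graphs with no odd $K_4$ minor. Statement (iii) holds for plane graphs in which every bounded odd face shares an edge with the outer face.*

We add five remarks on these results and their sources.

First, the positive half is quantitative. If $\operatorname{btw}(H)\le k$, then level $k$ of the hierarchy is exact, and the TDI formulation has size $n^{O(k+1)}$. The latter gives a min-max relation with integral dual solutions for every integral $w$. For $k=0$ we recover the integrality assertion of Theorem 1.2 for bipartite $H$. By Corollary 1.5, no compact description survives when the excluded odd minor $K_3$ is replaced by $K_4$.

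Second, the stable set problem behaves differently. It is polynomial-time solvable on graphs with no odd $K_4$ minor [12], with boundedly many disjoint odd cycles [11], and of bounded odd-cycle-packing treewidth [6]. Our lower bounds show that none of these theorems carries over to stable matchings, subject to the stated hypothesis.

Third, the earlier extensions of [4] that we know impose conditions on the preferences. Farczadi and Guričanová [9] solve the instances that reduce to a bipartite subgraph, and Cheng and Rosenbaum [5] those whose rotation poset has bounded crossing distance. For unrestricted graphs, NP-hardness with lists of length three is due to Cseh, Irving and Manlove [7]. Avis and Tiwary [2] bound from below the extension complexity of a polytope that encodes all instances at once.

Fourth, we claim no novelty for the equivalence of (i) and (ii) in Theorem 1.3. We derive it from theorems of Choi et al. [6] and Reed [21], and a grid theorem for bipartite treewidth by Campbell, Gollin, Hendrey and Wiederrecht is announced in [16]. The positive half combines familiar devices: cumulative variables in the spirit of Teo and Sethuraman [24], disjunctive formulations [3], duals obtained from dynamic programming [20], and the use of tree decompositions in [25]. The main new step is Lemma 3.6, which makes $d$ variables interact arbitrarily inside a bipartite plane graph using only $d$ parity-reversing connections.

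Fifth, we do not prove NP-hardness for $\mathcal N$ or $\mathcal X$, and we do not know whether it holds. Our reductions for these two classes use superpolynomial weights, so they say nothing about weights given in unary.

## 2 Preliminaries

We need the following facts about representations; see Lemmas 2.2–2.4 of [4]. Let $V^1$ be the set of non-isolated vertices of $H$.

**Theorem 2.1 (Chen–Ding–Hu–Zang [4])** *The systems $(G,\prec)$ and $(H,\prec)$ have the same stable matchings. The polytope $FSM(G,\prec)$ is nonempty, and each of its points $x$ vanishes outside $E(H)$ and satisfies $x(\delta(v))=1$ for all $v\in V^1$.*

Let $E_*$ be the set of edges on which some point of $FSM(G,\prec)$ is positive. The next lemma is due to Abeledo and Rothblum [1]; we include the short proof.

**Lemma 2.2** *$x(\varphi(e))=1$ for all $x\in FSM(G,\prec)$ and $e\in E_*$.*

**Proof.** Of two adjacent edges, exactly one dominates the other. Hence every $y\in FSM(G,\prec)$ satisfies
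$$\sum_e y(e)\,y(\varphi(e))=\tfrac12\sum_v y(\delta(v))^2\le\sum_e y(e).$$
So $y(\varphi(e))=1$ whenever $y(e)>0$. Apply this to the midpoint of $x$ and a point that is positive on $e$. ∎

Take the Cartesian product of an $r$-vertex path and a $4r$-cycle, and let $w_1,\dots,w_{2r}$ be every second vertex of an end cycle, in order. Adding the edges $w_iw_{2r+1-i}$, $1\le i\le r$, gives the *parity handle* of order $r$. Adding instead the edges $w_{2i-1}w_{2i}$ gives the *parity vortex*.

An *Escher wall* of height $r$ consists of a bipartite wall $W$ of height $r$ and disjoint paths $R_1,\dots,R_{r-1}$ that meet $W$ only in their ends. The path $R_i$ joins the $i$th brick of the top row to the $(r-i)$th brick of the bottom row, its ends lie in no other brick, and $W\cup R_i$ is not bipartite.

**Theorem 2.3 (Choi et al. [6, Theorem 1.6])** *For every $r$ there is a $k$ with the following property. If neither the parity handle nor the parity vortex of order $r$ is an odd minor of $G$, then $G$ has a tree decomposition with bags $\gamma(t)$ and subsets $\alpha(t)\subseteq\gamma(t)$ such that*

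*(a) $|\alpha(t)|\le k$, and adjacent bags share at most $k$ vertices;*

*(b) $G[\gamma(t)-\alpha(t)]$ has at most $k$ disjoint odd cycles; and*

*(c) every path of $G-\alpha(t)$ with both ends in $\gamma(t)$ lies in $\gamma(t)$.*

**Theorem 2.4 (Reed [21]; see also [11])** *For all $k$ and $r$ there is a $k'$ such that every graph with at most $k$ disjoint odd cycles and no Escher wall of height $r$ can be made bipartite by deleting at most $k'$ vertices.*

**Lemma 2.5** *If a class $\mathcal G$ is closed under odd minors and contains none of $\mathcal N,\mathcal X,\mathcal S$, then it has bounded bipartite treewidth.*

**Proof.** Let $F$ arise from a bipartite graph $B$ in a disc by adding $d$ ears. We first show that

(1) in any sufficiently large grid, given $2d$ distinct roots on the top and bottom rows, there is a minor model of $B$ in which the branch sets of the ends of the ears contain the roots, matched in cyclic order.

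Redraw $B$ in a rectangle with the ends of the ears on the appropriate sides. Approximating the drawing on a fine mesh gives such a model in some grid of bounded size, with some roots on its top and bottom rows. Place this grid inside the large one, leaving $2d$ rows above and below it. By Menger's theorem, these rows contain disjoint paths linking the two sets of roots. By planarity, the paths preserve the order. This proves (1).

(2) If $F$ belongs to $\mathcal N$, $\mathcal S$ or $\mathcal X$, then it is an odd minor of every sufficiently large parity handle, parity vortex or Escher wall, respectively.

In the first two cases, cut the cylinder open and apply (1) to the ends of $d$ added edges. In the third case, contract $W$ to a grid in which the ends of $R_2,\dots,R_{d+1}$ become distinct vertices of the top and bottom rows, and apply (1) to these.

Properly 2-color the cylinder or the wall, and reverse the colors on the branch sets of the color class of $B$ that avoids the ears. Every edge of $B$ is now represented by a monochromatic edge, and so is every ear. For a path $R_i$, we first add its interior to the branch set at one end and extend the coloring properly. So (2) holds.

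By (2), for some $r$ the class $\mathcal G$ contains no parity handle, parity vortex or Escher wall of order $r$. Let $G\in\mathcal G$. Apply Theorem 2.3, and enlarge each $\alpha(t)$ by Theorem 2.4. For some $k$ depending only on $\mathcal G$, conditions (a) and (c) hold and each $G[\gamma(t)-\alpha(t)]$ is bipartite.

Root the tree. We build a new decomposition whose nodes are pairs $(t,C)$, starting from the root paired with $V(G)$. Writing $N(C)$ for the set of outside neighbors of $C$, give $(t,C)$ the parts
$$\alpha'=N(C)\cup(C\cap\alpha(t)),\qquad \beta'=(C\cap\gamma(t))-\alpha(t).$$
We maintain that $N(C)\subseteq\gamma(t)$, that $|N(C)|\le k$, and that the vertices of $C$ occur only in the subtree at $t$.

Each component $C'$ of $G[C-\gamma(t)]$ is then a component of $G-\gamma(t)$. It occurs in the subtree at a single child $t'$ of $t$, and $N(C')\subseteq\gamma(t)\cap\gamma(t')$. Make $(t',C')$ a child of $(t,C)$. Their bags intersect in $N(C')$. This set misses the part $\beta'$ of the child, and by (c) it has at most one vertex in the part $\beta'$ of the parent. Hence $\operatorname{btw}(G)\le2k$. ∎

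Our polyhedral lower bounds rest on known ones. Let $COR(d)$ be the convex hull of the matrices $yy^T$, $y\in\{0,1\}^d$. Passing to a face or to an affine image never increases the size required of an extended formulation. If a polytope has a semidefinite formulation of size $r$, then any matrix of slacks of valid inequalities at its vertices has positive semidefinite rank at most $r$ [19, Proposition 1.10].

**Theorem 2.6 (Kaibel–Weltge [17], Lee–Raghavendra–Steurer [19])**

*(i) Linear extended formulations of $COR(d)$ have size at least $1.5^d$, and semidefinite ones have size $2^{\Omega(d^{2/13})}$.*

*(ii) For odd $d$ there is a $c_d>0$ with the following property. For $K\ge2d$, the nonnegative matrix with entries $(\sum_{i\in S}\zeta_i-d/2)^2-1/4$, indexed by the $d$-subsets $S$ of a $K$-set and the vectors $\zeta\in\{0,1\}^K$, has positive semidefinite rank at least $c_d(K/\log K)^{(d-1)/4}$.*

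Part (ii) combines Theorems 1.8 and 1.12 of [19], the latter being due to Grigoriev.

The last lemma of this section represents a variable with many values by lists of length three. Its cycles are rotations in the sense of Irving and Leather [14].

**Lemma 2.7** *Let $s\ge2$ and $k_1,\dots,k_m\in\{1,\dots,s-1\}$. One can construct in polynomial time a preference system on a plane bipartite graph of maximum degree at most three, with $O((m+s)^2)$ vertices colored white and black, such that*

*(i) its stable matchings are $s$ perfect matchings $M_0,\dots,M_{s-1}$, and every white vertex has its first choice in $M_0$;*

*(ii) the outer face contains, in cyclic order, distinct white vertices $z_1,\dots,z_m$ of degree two, and $z_i$ has its first choice in $M_\ell$ if and only if $\ell<k_i$; and*

*(iii) for each $k\in\{1,\dots,s-1\}$, some edge lies in $M_\ell$ if and only if $\ell\ge k$.*

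We call this system a *gadget*, $\ell$ its *level*, and $z_i$ a *port* with *threshold* $k_i$.

**Proof.** Place points in general position on a circle, with labels $k_1,\dots,k_m$ followed by three repetitions of $1,\dots,s-1$. Let $C_k$ be the convex polygon whose corners are the points labeled $k$, oriented arbitrarily. Any two polygons cross. Color the corners white.

Replace each crossing of $C_k$ and $C_{k'}$, where $k<k'$, by an edge $uv$ belonging to both. The white end $u$ receives the incoming half-edge of $C_k$ and the outgoing half-edge of $C_{k'}$, and the black end $v$ receives the other two. This preserves planarity. Subdivide each remaining arc once or twice so that the coloring becomes proper.

Give each edge $e$ a *life*. This is the set of all $\ell\in\{0,\dots,s-1\}$ such that, for each $C_k$ containing $e$, we have $\ell\ge k$ if $C_k$ traverses $e$ from white to black, and $\ell<k$ otherwise. At a vertex of degree two on $C_k$, the lives are $[0,k)$ and $[k,s)$. At a vertex on both $C_k$ and $C_{k'}$, they are $[0,k)$, $[k,k')$ and $[k',s)$. White vertices prefer earlier lives, and black vertices prefer later ones.

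Let $M_\ell$ consist of the edges whose life contains $\ell$. This is a perfect matching. It is stable, since an edge with an earlier life is dominated at its black end, and an edge with a later life at its white end. Statements (ii) and (iii) are immediate.

It remains to show that any stable matching $M$ is some $M_\ell$. Each black vertex is the first choice of a white one and is therefore matched, so $M$ is perfect. Every edge lies in some $M_\ell$. By Lemma 2.2, exactly one end of each edge outside $M$ prefers its edge of $M$.

For $v$ on $C_k$, put $\theta_k(v)=1$ if the life of the edge of $M$ at $v$ lies in $[k,s)$, and $\theta_k(v)=0$ otherwise. Let $uv$ be an edge of $C_k$ with $u$ white. If $uv\in M$, then $\theta_k(u)=\theta_k(v)$. If not, then $u$ prefers its edge of $M$ exactly when $\theta_k(u)=0$, and $v$ does so exactly when $\theta_k(v)=1$. Again $\theta_k(u)=\theta_k(v)$. So $\theta_k$ is constant on $C_k$. The crossings give $\theta_1\ge\dots\ge\theta_{s-1}$, and hence $M=M_\ell$ with $\ell=\sum_k\theta_k$. ∎

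## 3 Proofs of Theorems

The first two lemmas give the positive half of Theorem 1.3. The next five construct the instances for Theorem 1.4.

**Lemma 3.1** *If $\operatorname{btw}(H)\le k$, then $SM(G,\prec)$ has a TDI extended formulation of size $n^{O(k+1)}$.*

**Proof.** Fix a bipartite tree decomposition of $H[V^1]$ of width at most $k$. A node whose bag is contained in a neighboring bag can be contracted into that neighbor without violating the definition. So we may assume that there are at most $n$ nodes.

For each $v\in V^1$ and each edge $e$ of $H$ at $v$, take a variable $s(v,e)$. Write $s^-(v,e)$ for the variable of the preceding edge in the list of $v$ in $H$, or for $0$ if $e$ is first. For $U\subseteq V^1$, let $\Sigma(U)$ be the following system, in which $u$ and $v$ range over $U$:

- $s^-(v,e)\le s(v,e)$, with equality if $e\notin E_*$;
- $s(v,e)=1$ if $e$ is last in the list of $v$;
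- $s(u,e)+s^-(v,e)\ge1$ for each ordered pair with $e=uv\in E(H)$, with equality if $e\in E_*$.

A *choice* on $U$ selects one edge of $H$ at each vertex of $U$. We identify it with the 0-1 vector in which $s(v,\cdot)$ jumps from 0 to 1 at the selected edge.

(1) For $x\in FSM(G,\prec)$, the partial sums $s(v,e)=\sum_{f\preceq_v e}x(f)$ solve $\Sigma(V^1)$. The integral solutions of $\Sigma(V^1)$ correspond in this way to the stable matchings.

The first assertion follows from Theorem 2.1 and Lemma 2.2. An integral solution is a choice of edges of $E_*$. The two equations for $e=uv\in E_*$ show that $u$ selects $e$ if and only if $v$ does. So the selected edges form a matching, and the third group of constraints says that it is stable in $H$. This proves (1).

For a node $t$ and a choice $\sigma$ on $\alpha(t)$, substitute $\sigma$ into $\Sigma(B_t)$ and write the result as $A_{t,\sigma}s\le b_{t,\sigma}$. Negate the variables on one side of the bipartite graph $H[\beta(t)]$. Each row then has at most one $1$ and at most one $-1$, so $A_{t,\sigma}$ is totally unimodular. Discard those $\sigma$ for which the system is infeasible, and let $R_t$ be the system
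$$A_{t,\sigma}s_{t,\sigma}\le\lambda_{t,\sigma}b_{t,\sigma},\quad \lambda_{t,\sigma}\ge0\quad\text{for all }\sigma,\qquad \sum_\sigma\lambda_{t,\sigma}=1.$$
It defines a polytope, and its integral points correspond to the integral solutions of $\Sigma(B_t)$.

(2) $R_t$ is TDI, and hence integral.

Take an integral objective with coefficients $c_\sigma$ on $s_{t,\sigma}$ and $c'_\sigma$ on $\lambda_{t,\sigma}$. The program $\max\{c_\sigma^Ts:A_{t,\sigma}s\le b_{t,\sigma}\}$ has an integral value $\theta_\sigma$ and an integral optimal dual solution. Use these dual solutions for the first rows of $R_t$. Give the equation the multiplier $\theta=\max_\sigma(\theta_\sigma+c'_\sigma)$, and give $\lambda_{t,\sigma}\ge0$ the multiplier $\theta-\theta_\sigma-c'_\sigma$. This dual solution is feasible and has the optimal value $\theta$. So (2) holds.

Let $\tau$ be a choice on a set $U\subseteq B_t$ with $|U\cap\beta(t)|\le1$. Define a linear form $\nu_t(\tau)$ as a sum over all $\sigma$ that agree with $\tau$ on $U\cap\alpha(t)$. The summand is $\lambda_{t,\sigma}$ if $U\subseteq\alpha(t)$, and is $s_{t,\sigma}(v,\tau(v))-s^-_{t,\sigma}(v,\tau(v))$ if $U\cap\beta(t)=\{v\}$. At an integral point, $\nu_t(\tau)$ indicates whether the corresponding choice extends $\tau$.

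Let $R$ consist of all the systems $R_t$ and the equations
$$\nu_t(\tau)=\nu_{t'}(\tau)\quad\text{for adjacent }t,t'\text{ and all choices }\tau\text{ on }B_t\cap B_{t'}.\tag{3.1}$$
It has size $n^{O(k+1)}$ and entries in $\{0,\pm1\}$. Every edge of $H$ lies in a bag, so by (1) the integral points of $R$ correspond to the stable matchings. For $e\in E(H)$, put $x(e)=\nu_t(v\mapsto e)$, where $v$ is a fixed end of $e$ and $t$ is a fixed node with $v\in B_t$. Put $x(e)=0$ for all other edges. This map sends the integral points of $R$ to the incidence vectors of the stable matchings.

It remains to prove that $R$ is TDI; its integrality then follows. Assume that $R$ is feasible, and let $\sum_tc_t$ be an integral objective, where $c_t$ involves the variables of $R_t$. Put $C=\sum_t\max_{R_t}|c_t|$. Root the tree. Let $S_t$ be the intersection of $B_t$ with the bag of its parent, and let $S_t=\emptyset$ at the root.

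Working upwards from the leaves, define for each choice $\tau$ on $S_t$
$$g_t(\tau)=\max\Big\{c_t(\omega)+\sum_{t'\text{ child of }t}g_{t'}(\omega|_{S_{t'}})\Big\},$$
where $\omega$ ranges over the integral points of $R_t$ extending $\tau$. If there are none, use the default value $-2C-1$. Let $g$ be the value at the root.

Use the integers $g_t(\tau)$ as multipliers for (3.1). The objective then separates. Its part on $R_t$ is $c_t$, plus $\sum_\tau g_{t'}(\tau)\nu_t(\tau)$ for each child $t'$, minus $\sum_\tau g_t(\tau)\nu_t(\tau)$ unless $t$ is the root. By (2), this part has maximum $g$ at the root and $0$ at every other node, and these maxima have integral dual certificates. Together they form an integral dual solution for $R$ of value $g$.

Weak duality gives $g\ge-C$. Hence tracing the maximizers down from the root never meets a default value. The trace therefore produces an integral point of $R$ of value $g$, and the dual solution is optimal. ∎

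**Lemma 3.2** *If $\operatorname{btw}(H)\le k$, then $SA^k(G,\prec)=SM(G,\prec)$.*

**Proof.** Let $L$ certify that $x\in SA^k(G,\prec)$. For every monomial $\mu$ of degree at most $k$, the defining inequalities give $L(\mu)\ge0$ and
$$(L(\mu X_e))_{e\in E}=L(\mu)\,x^\mu\quad\text{for some }x^\mu\in FSM(G,\prec).$$
If $L(\mu)>0$ and $X_e$ divides $\mu$, then $x^\mu(e)=1$. By Theorem 2.1, summing over the edges $e$ of $H$ at a vertex of $V^1$ gives
$$\sum_eL(\mu X_e)=L(\mu).\tag{3.2}$$

For a choice $\sigma$, let $\mu_\sigma=\prod_vX_{\sigma(v)}$. In the notation of the preceding proof, put $\lambda_{t,\sigma}=L(\mu_\sigma)$, and let $s_{t,\sigma}$ be $\lambda_{t,\sigma}$ times the vector of partial sums of $x^{\mu_\sigma}$. By statement (1) there, the first rows of $R_t$ hold, and $L(\mu_\sigma)=0$ for each discarded $\sigma$.

Summing out the vertices of $\alpha(t)$ one at a time with (3.2) gives $\sum_\sigma\lambda_{t,\sigma}=1$ and $\nu_t(\tau)=L(\mu_\tau)$. The last expression does not depend on $t$, so (3.1) holds. We have found a point of $R$ whose image is $x$. Hence $x\in SM(G,\prec)$. ∎

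For the lower bounds we introduce an auxiliary problem. Fix $K\ge2$ and let $D=\{-(K-1),-(K-3),\dots,K-1\}$, a set of $K$ integers closed under negation.

A *network* is a graph $\Gamma$ drawn without crossings in a closed disc $\Omega$, with the following structure.

- Every vertex is *light* or *heavy*, and every edge is *ordinary* or *special*.
- The drawing meets the boundary of $\Omega$ only in light vertices called *terminals*. These are grouped into pairs $p_i,q_i$.
- Each special edge joins a light vertex to a heavy one. The special edges form disjoint paths that avoid the terminals.

A *configuration* assigns a value $a_v\in D$ to each vertex and a second value $b_z\in D$ to each heavy vertex, subject to $a_{q_i}=-a_{p_i}$ for all $i$. The *state* of a vertex is its value, or its pair of values. A *score* is a sum of terms of three kinds:

- an arbitrary integral function of the state of one vertex;
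- $Ja_ua_v$, where $uv$ is an edge and $J\in\mathbb Z_+$;
- $Ja_u(Ka_z+b_z)$, where $uz$ is a special edge, $z$ is heavy, and $J\in\mathbb Z_+$.

Let $\|\Phi\|$ be the sum of the maximum absolute values of the terms of a score $\Phi$. A configuration is *optimal* if it maximizes $\Phi$.

For an edge $uv$, the function $-(a_u-a_v)^2$ is a score. So any equalities $a_u=a_v$ along edges, if jointly satisfiable, define the optimal set of a score. Scores can also be applied in succession, as follows.

**Lemma 3.3** *Let $\Phi$ and $\Psi$ be scores. The optimal configurations of $(2\|\Psi\|+1)\Phi+\Psi$ are those that maximize $\Psi$ among the optimal configurations of $\Phi$.*

**Proof.** A loss of at least one in $\Phi$ outweighs any gain in $\Psi$. ∎

A network with a score *displays* $d$ variables, where $d\ge2$, if there is a map $\xi$ from its optimal configurations onto $D^d$ with the following property: for all $i<j$, the state of some fixed vertex determines $(\xi_i,\xi_j)$. Let $Q(d,K)$ be the convex hull, over $\xi\in D^d$, of the 0-1 vectors with coordinates $[\xi_i=y,\ \xi_j=y']$, where $i<j$ and $y,y'\in D$. Here $[\,\cdot\,]$ denotes an indicator.

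**Lemma 3.4** *Suppose that $(\Gamma,\Phi)$ displays $d$ variables, and that its terminals are in nested order, in crossing order, or in serial order with $K=2$. Then one can construct in polynomial time a preference system of maximum degree at most three, on a graph in $\mathcal N$, $\mathcal X$ or $\mathcal S$ respectively, and integral weights $w_0$, such that the $w_0$-optimal face of its stable matching polytope maps affinely onto $Q(d,K)$.*

*The number of vertices is polynomial in $|V(\Gamma)|$ and $K$. It is linear in $|V(\Gamma)|$ when $K$ and the degrees of $\Gamma$ are bounded. The weights are at most $\|\Phi\|+1$ times a polynomial in $|V(\Gamma)|$ and $K$.*

**Proof.** Number the states of each vertex $v$ by levels $\ell_v=0,1,\dots$, in increasing order if $v$ is light and in lexicographic order if $v$ is heavy. Both $a_v$ and $Ka_v+b_v$ are nondecreasing in $\ell_v$.

We use the standard expansion in threshold variables (compare [15]). A nondecreasing function $f$ satisfies
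$$f(\ell)=\max f-\sum_k\big(f(k)-f(k-1)\big)[\ell<k].$$
So $\Phi$ is a sum of functions of single levels and of terms $\lambda[\ell_u<k][\ell_v<l]$, where $uv$ is an edge and $\lambda$ is a positive integer. There are at most $K^4$ such terms for each edge.

Replace each vertex of $\Gamma$ by a gadget with one level for each state. For each term $\lambda[\ell_u<k][\ell_v<l]$, place a two-level *auxiliary* gadget with two ports along the edge $uv$. Join its ports by new edges, called *links*, to a port of $u$ with threshold $k$ and a port of $v$ with threshold $l$.

For each terminal pair $p,q$ and each $k=1,\dots,K-1$, also link a port of $p$ with threshold $k$ to a port of $q$ with threshold $K-k$. These last links will be the ears. Every port receives one link and ranks it second of its three edges.

Lemma 2.7 allows the ports in any order. So the graph without the ears can be drawn in $\Omega$, with the ends of the ears on the boundary in the required order. In the serial case this uses $K=2$, which gives one ear for each pair. Reversing the colors in the auxiliary gadgets makes the coloring proper on all edges except the ears, whose ends are white. Hence the graph lies in the required class.

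Now return to the original colors of the gadgets. Each black vertex is the first choice of a white one, so it is matched in every stable matching. Its neighbors lie in its own gadget, which has equally many vertices of the two colors. Therefore no stable matching contains a link. The stable matchings are thus given by one level for each gadget, subject to the domination of all links. A link is dominated unless both of its gadgets have reached the thresholds of its ports.

In particular, the ears impose exactly $\ell_p+\ell_q\le K-1$, and equality here means $a_q=-a_p$. The auxiliary gadget of a term can take its upper level exactly when $\ell_u<k$ and $\ell_v<l$.

By Lemma 2.7(iii), any integral function of the level of a gadget is an affine function of the incidence vector, with integral coefficients. Choose $w_0$ to express, up to a constant, the sum of

- the single-level functions in the expansion of $\Phi$;
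- $\lambda$ times the level of each auxiliary gadget; and
- $(2\|\Phi\|+1)(\ell_p+\ell_q)$ for each terminal pair.

Once the auxiliary levels are optimized, the first two items add up to $\Phi$, and the third forces $a_q=-a_p$. So the $w_0$-optimal stable matchings give precisely the optimal configurations. On them, each indicator $[\xi_i=y,\ \xi_j=y']$ is a function of one level. This defines the required affine map. The size bounds follow from Lemma 2.7. ∎

It remains to construct networks that display many variables. The difficulty is that independent values must cross each other in the plane. We let them cross at a heavy vertex $z$, which carries one value as $a_z$ and the other as $b_z$. Reading $b_z$ from a neighbor $u$ requires the product $a_ub_z$, and
$$a_ub_z=a_u(Ka_z+b_z)-Ka_ua_z.\tag{3.3}$$
The last term has the wrong sign for a score. It can be supplied if $u$, or a vertex known to equal $u$, has a neighbor of value $-a_z$. The next lemma lets us bring a new value and its negative to all vertices at once.

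**Lemma 3.5** *Let $\Gamma$ be a network, and let $p$ be a boundary point of $\Omega$ that is not a terminal. There is a closed topological disc $\Delta\subseteq\Omega$ with $\Delta\cap\partial\Omega=\{p\}$ such that all non-terminal vertices and all special edges lie on $\partial\Delta$, and the interior of each ordinary edge meets $\partial\Delta$ in at most four points.*

**Proof.** Regard each non-terminal vertex that lies on no special edge as a special path with one vertex. Put a node in each face of $\Gamma$ in $\Omega$. The special paths are disjoint arcs in the interior of $\Omega$, so they do not separate it. Hence the nodes are spanned by a tree of the dual graph that crosses only ordinary edges, each at most once.

Extend this tree by an arc to $p$. For each special path, extend it also by an arc to one end of the path, followed by the path itself. The new arcs can be drawn inside faces so that the result is still a tree.

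Let $\Delta$ be a thin neighborhood of this tree that tapers at $p$ and is thickened on only one side along each special path. An ordinary edge meets $\Delta$ in at most three intervals: one at each end, and one where the dual tree crosses it. The assertion follows. ∎

**Lemma 3.6** *Let $d,K\ge2$, and prescribe any boundary order of $p_1,q_1,\dots,p_d,q_d$. There is a network with these terminals and $2^{O(d)}$ vertices, and a score $\Phi$ displaying $d$ variables, with $\log\|\Phi\|=O(d(d+\log K))$. They can be constructed in time $(2^dK)^{O(1)}$.*

**Proof.** We add the terminal pairs one at a time. With $j$ pairs present, we maintain that

(a) the vectors $(a_{p_1},\dots,a_{p_j})$ of the optimal configurations cover $D^j$;

(b) for all $i<i'\le j$, some heavy vertex has state $(-a_{p_{i'}},a_{p_i})$ in every optimal configuration; and

(c) every terminal has a neighbor, and no two terminals are adjacent.

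For $j=1$, take two disjoint ordinary edges, one at each terminal, and the zero score. Now let $(\Gamma,\Phi)$ be given, and let $p,q$ be the next pair.

Choose $\Delta$ by Lemma 3.5, and subdivide the ordinary edges with light vertices at the points where they meet $\partial\Delta$. Suppose that $vw$ becomes the path $v,v_1,\dots,v_r,w$. By Lemma 3.3, we may force $a_v=a_{v_1}=\dots=a_{v_r}$ and move the term $Ja_va_w$ to the last edge. The optimal configurations are unchanged on the old vertices. We keep the notation $(\Gamma,\Phi)$.

Every non-terminal vertex now lies on $\partial\Delta$. Every ordinary edge is *inner* or *outer*, according as its interior lies inside or outside $\Delta$. The components of the interior of $\Omega$ minus $\Gamma\cup\partial\Delta$ are called *regions*, and are likewise inner or outer. The interior of $\Delta$ and the part of $\Omega$ outside $\Delta$ are both connected. Hence

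(1) any two inner regions are connected by steps across inner edges, and any two outer regions by steps across outer edges.

Construct $\Gamma'$ from $\Gamma$ as follows.

- Put a light vertex $r_F$ in each region $F$.
- Replace each ordinary edge $e=vw$ by a path $v,u_e,z_e,u'_e,w$, naming the ends so that $w$ is not a terminal. The vertex $z_e$ is heavy, its two edges on this path are special, and $u_e,u'_e$ are light. Join $z_e$ to $r_F$ for each region $F$ incident with $e$.
- Join each vertex of $\Gamma$ on $\partial\Delta$ to $r_F$ for one inner and one outer region $F$ incident with it.
- Join each old terminal, and also $q$, to $r_F$ for an incident outer region $F$. Join $p$ to $r_F$ for the incident inner region $F$.

All new edges not declared special are ordinary. The edges added inside a region form a star, so $\Gamma'$ is drawn without crossings. The new special paths are disjoint from the old ones. Thus $\Gamma'$ is a network satisfying (c). By (1), the number of regions exceeds the number of ordinary edges by at most two. So the whole step increases the number of vertices and edges by at most a constant factor.

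Call a configuration of $\Gamma'$ *coherent* if the values $a$ agree across each of the edges $vu_e$, $u'_ew$ and $z_er_F$, and across the edges at $p$ and $q$. The coherent configurations form the optimal set of a score. In such a configuration, write $\eta=a_p$. By (1), all vertices $r_F$ and $z_e$ inside $\Delta$ have value $\eta$, and all those outside have value $-\eta$. The states on $\Gamma$, the number $\eta$, and the values $b_{z_e}$ can be chosen independently.

Call a function *available* if it agrees with a score of $\Gamma'$ on all coherent configurations. Nonnegative integral combinations of available functions are available.

(2) For every vertex $v$ of $\Gamma$, both $\eta a_v$ and $-\eta a_v$ are available.

If $v$ lies on $\partial\Delta$, use its edges into an inner and an outer region. If $v$ is a terminal paired with $\bar v$, the edges from $v$ and $\bar v$ into outer regions give $-\eta a_v$ and $-\eta a_{\bar v}=\eta a_v$. This proves (2).

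(3) For every ordinary edge $e=vw$ of $\Gamma$, both $a_vb_{z_e}$ and $a_wb_{z_e}$ are available.

Indeed, by (3.3), coherent configurations satisfy
$$a_vb_{z_e}=a_{u_e}(Ka_{z_e}+b_{z_e})-Ka_va_{z_e}.$$
The first term belongs to a special edge. The second is available by (2), since $a_{z_e}$ equals $\eta$ throughout or $-\eta$ throughout. The same argument with $u'_e$ applies to $w$. So (3) holds.

By (3), the function $\Psi=-\sum_e(a_v-b_{z_e})^2$ is available, where $e=vw$ ranges over the ordinary edges of $\Gamma$. So is the function $\Phi'$ obtained from $\Phi$ by replacing the term $Ja_va_w$ of each such edge with $Jb_{z_e}a_w$.

Use Lemma 3.3 to impose coherence first, then to maximize $\Psi$, and then to maximize $\Phi'$. The second stage forces $b_{z_e}=a_v$ for all $e$, after which $\Phi'=\Phi$. Therefore the new optimal configurations correspond to the pairs consisting of an optimal configuration of $(\Gamma,\Phi)$ and an arbitrary $\eta\in D$.

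This preserves (a), and preserves (b) for the old pairs. For each old terminal $p_i$, take an edge $e$ of $\Gamma$ at $p_i$. It is ordinary and outer, so $z_e$ has state $(-\eta,a_{p_i})$. This gives (b) for the new pairs.

At the end, (a) and (b) show that the network displays $d$ variables. Each step uses Lemma 3.3 a bounded number of times, and multiplies $\|\Phi\|+1$ by at most $(2^dK)^{O(1)}$. All the topological operations can be carried out on the combinatorial embedding in polynomial time. ∎

In the serial case many more terminal pairs can be put to use, and the network becomes polynomial in size.

**Lemma 3.7** *For $K=2$ and every $d\ge2$, one can construct in polynomial time a network of bounded degree, with $O(d^3)$ vertices and terminals in serial order, and a score $\Phi$ displaying $d$ variables with $\|\Phi\|=d^{O(1)}$.*

**Proof.** Take $\Omega$ to be a rectangle, and draw horizontal *rows* at heights $1,\dots,d$. For each $j=1,\dots,d$, from left to right, draw a *bundle* of vertical *strands* numbered $h=-d,\dots,d$. Each strand starts at a light vertex, its *foot*, below the first row. Strand $0$ ends on row $d$, and strand $h\ne0$ ends on row $d+1-|h|$.

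Put a vertex wherever a strand meets a row, and trim each row to its outermost vertices. The top vertex of each strand $h\ne0$ is light, and the other vertices just placed are heavy. Insert a light vertex between any two consecutive heavy vertices of a row. The row edges with a heavy end are special, and all other edges are ordinary.

Between any two consecutive feet in a bundle, put a terminal pair on the bottom side. Join its left terminal to the left foot and its right terminal to the right foot. The terminals are in serial order.

First force the value $a$ to be constant on the foot, the heavy vertices and the attached terminals of each strand. Strand $h$ of bundle $j$ then carries $(-1)^h\xi_j$, where $\xi\in D^d$ is arbitrary.

Let $u$ be a light vertex of a row, adjacent along that row to a heavy vertex $z$ of bundle $j$. Then $u$ has neighbors carrying both $\xi_j$ and $-\xi_j$. If $u$ was inserted, these are its two row neighbors. Otherwise they are $z$ and the vertex below $u$. By (3.3), the product $a_ub_z$ agrees with a score on the configurations that remain.

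Hence a single application of Lemma 3.3 can force all of the following:

- $a_u=b_z$ on every special edge;
- $a_u=a_{u'}$ on every ordinary row edge; and
- $b_z=a_z$ at the vertex where row $i$ meets strand $0$ of bundle $i$, for each $i$.

These conditions are satisfiable for every $\xi$, and they make row $i$ carry $\xi_i$. The vertex where row $i$ meets strand $0$ of bundle $j$ then has state $(\xi_j,\xi_i)$. ∎

We can now prove the theorems.

**Proof of Theorem 1.4.** We begin with an observation on Lemma 3.4. Given functions $c_{ij}:D^2\to\{0,1\}$ for $i<j$, express each as a function of the level of the gadget that displays $(\xi_i,\xi_j)$. Add these functions to $d^2w_0$. A maximum-weight stable matching for the new weights is $w_0$-optimal, and so it yields a maximizer of
$$\sum_{i<j}c_{ij}(\xi_i,\xi_j)\quad\text{over }\xi\in D^d.\tag{3.4}$$

Suppose first that $\mathcal O=\mathcal S$. Lemmas 3.7 and 3.4 give systems with $n=O(d^3)$ and polynomially bounded weights. For $K=2$, problem (3.4) includes Max-Cut, and $Q(d,2)$ maps affinely onto $COR(d)$. Together with Theorem 2.6(i), this proves (iii) and (i). Statement (ii) follows from NP-hardness.

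Now let $\mathcal O$ be $\mathcal N$ or $\mathcal X$. By Lemmas 3.6 and 3.4, there is an absolute constant $c$ such that, for all $d,K\ge2$, we obtain a system with input length at most $(2^dK)^c$ whose polytope has a face mapping onto $Q(d,K)$.

Take $K=2^d$ and identify $D$ with $\{0,1\}^d$, so that $\xi$ consists of $d^2$ bits. The product of any two bits is a function of some pair $(\xi_i,\xi_j)$. Hence $Q(d,K)$ maps affinely onto $COR(d^2)$. Linear formulations therefore have size at least $1.5^{d^2}$, which is $n^{\Omega(\log n)}$ because $n=2^{O(d)}$.

Next fix an odd $d$ and let $K$ grow. For each $\zeta\in\{0,1\}^D$, the function
$$\Big(\sum_{i=1}^d\zeta(\xi_i)-\frac d2\Big)^2-\frac14$$
is nonnegative and is a sum of functions of pairs $(\xi_i,\xi_j)$. So it is the slack of a valid inequality for $Q(d,K)$. Restricting to increasing sequences $\xi$ gives the matrix of Theorem 2.6(ii). Semidefinite formulations thus have size at least $c_d(K/\log K)^{(d-1)/4}$, while $n\le2^{cd}K^c$. Since $d$ is arbitrary, no polynomial bounds their size. This proves (i).

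For (ii), identify $D$ with the vertex set of a given graph, and let each $c_{ij}$ indicate adjacency. Then (3.4) decides whether the graph has a clique of size $d$. A polynomial-time algorithm for the MWSMP would solve this problem in time $2^{O(d)}K^{O(1)}$, and so would give FPT = W[1].

Finally, take an instance of 3-Coloring with $\nu$ vertices. Split its vertices into $d=\lceil\sqrt\nu\,\rceil$ groups of size at most $d$, and put $K=3^d$. Let $\xi_i$ encode a coloring of group $i$, and let $c_{ij}$ indicate that the coloring of groups $i$ and $j$ together is proper. Then $N=2^{O(d)}$. An $N^{o(\log N)}$-time algorithm would solve 3-Coloring in time $2^{o(\nu)}$, contrary to ETH. ∎

**Proof of Theorem 1.3.** Lemmas 3.2 and 3.1 show that (i) implies (iii) and (iv). Each of (iii) and (iv) implies (v), and (v) implies (vi). Since $\mathcal G$ is closed under subgraphs, every preference system on a graph of $\mathcal G$ belongs to $\mathfrak P$. So (vi) implies (ii) by Theorem 1.4(i). Lemma 2.5 shows that (ii) implies (i).

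If (iii) holds, we optimize over $SA^k(G,\prec)$, which is given by an explicit linear program of size $n^{O(k+1)}$. A lexicographically optimal point is a vertex of $SM(G,\prec)$, and hence a maximum-weight stable matching. No tree decomposition has to be computed. If (ii) fails, Theorem 1.4(ii) applies. ∎

**Proof of Corollary 1.5.** In each of the three classes, the parity of a closed walk equals the parity of the number of ears it traverses.

For a graph in $\mathcal X$, draw the ears through a crosscap outside the disc. Every odd cycle is then a one-sided curve in the projective plane, and any two such curves meet.

For a graph in $\mathcal N$, draw the ears outside the disc. They divide the exterior into parts, all but two of which are bordered by exactly two ears. So at most two faces are odd. The graph is also an odd minor of a parity handle, by (2) in the proof of Lemma 2.5, and parity handles have no odd $K_4$ minor [6].

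For a graph in $\mathcal S$, draw the ears outside the disc so that all of them lie on the outer face. Every odd face is incident with an ear. The corollary now follows from Theorem 1.4. ∎

## References

[1] H. Abeledo and U. Rothblum, Stable matchings and linear inequalities, *Discrete Appl. Math.* **54** (1994), 1–27.

[2] D. Avis and H. Tiwary, Compact linear programs for 2SAT, arXiv:1702.06723.

[3] E. Balas, Disjunctive programming: properties of the convex hull of feasible points, *Discrete Appl. Math.* **89** (1998), 3–44.

[4] X. Chen, G. Ding, X. Hu, and W. Zang, The maximum-weight stable matching problem: duality and efficiency, *SIAM J. Discrete Math.* **26** (2012), 1346–1360.

[5] C. Cheng and W. Rosenbaum, Bridging the gap between stable marriage and stable roommates: a parameterized algorithm for optimal stable matchings, arXiv:2603.26943.

[6] M. Choi, M. Gorsky, G. Kim, C. McFarland, and S. Wiederrecht, Odd-cycle-packing-treewidth: on the maximum independent set problem in odd-minor-free graph classes, arXiv:2511.10019.

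[7] Á. Cseh, R. Irving, and D. Manlove, The stable roommates problem with short lists, arXiv:1605.04609.

[8] J. Edmonds and R. Giles, A min-max relation for submodular functions on graphs, *Ann. Discrete Math.* **1** (1977), 185–204.

[9] L. Farczadi and N. Guričanová, The weighted stable matching problem, arXiv:1703.09083.

[10] T. Feder, A new fixed point approach for stable networks and stable marriages, *J. Comput. System Sci.* **45** (1992), 233–284.

[11] S. Fiorini, G. Joret, S. Weltge, and Y. Yuditsky, Integer programs with bounded subdeterminants and two nonzeros per row, arXiv:2106.05947.

[12] A. Gerards, A min-max relation for stable sets in graphs with no odd-$K_4$, *J. Combin. Theory Ser. B* **47** (1989), 330–348.

[13] R. Irving, An efficient algorithm for the "stable roommates" problem, *J. Algorithms* **6** (1985), 577–595.

[14] R. Irving and P. Leather, The complexity of counting stable marriages, *SIAM J. Comput.* **15** (1986), 655–667.

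[15] H. Ishikawa, Exact optimization for Markov random fields with convex priors, *IEEE Trans. Pattern Anal. Mach. Intell.* **25** (2003), 1333–1336.

[16] L. Jaffke, L. Morelle, I. Sau, and D. Thilikos, Dynamic programming on bipartite tree decompositions, arXiv:2309.07754.

[17] V. Kaibel and S. Weltge, A short proof that the extension complexity of the correlation polytope grows exponentially, *Discrete Comput. Geom.* **53** (2015), 397–401.

[18] T. Király and J. Pap, Total dual integrality of Rothblum's description of the stable-marriage polyhedron, *Math. Oper. Res.* **33** (2008), 283–290.

[19] J. Lee, P. Raghavendra, and D. Steurer, Lower bounds on the size of semidefinite programming relaxations, arXiv:1411.6317.

[20] R. Martin, R. Rardin, and B. Campbell, Polyhedral characterization of discrete dynamic programming, *Oper. Res.* **38** (1990), 127–138.

[21] B. Reed, Mangoes and blueberries, *Combinatorica* **19** (1999), 267–296.

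[22] U. Rothblum, Characterization of stable matchings as extreme points of a polytope, *Math. Programming* **54** (1992), 57–67.

[23] H. Sherali and W. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, *SIAM J. Discrete Math.* **3** (1990), 411–430.

[24] C. Teo and J. Sethuraman, The geometry of fractional stable matchings and its applications, *Math. Oper. Res.* **23** (1998), 874–891.

[25] M. Wainwright and M. Jordan, Treewidth-based conditions for exactness of the Sherali–Adams and Lasserre relaxations, Technical Report 671, Department of Statistics, University of California, Berkeley, 2004.
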